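# How many refits does multiway inference need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of removing the Efron–Stein bias from jackknife inference on $K$-way arrays. With $N$ units per index set, the modified multiway empirical likelihood of Chiang, Matsushita and Otsu removes this bias by recomputing the estimator about $N^K$ times. We study the mean of a balanced random effect array with bounded kurtosis, and all honest confidence sets that see the data only through reweighted sample means. Their loss is the worst-case squared ratio of expected length to the length with known variance. If each reweighting involves at most $r$ index sets, the optimal loss converges as $N\to\infty$ to the Linial–Nisan constant $R(K,r)$ of approximate inclusion–exclusion. Our main result is that $B$ arbitrary, adaptively chosen refits are worth exactly $r=(\log B)/\pi$: as $N,B\to\infty$ with $K=o(N)$, the optimal loss is $\{1+o(1)\}R(K,\lceil(\log B)/\pi\rceil)$. In this regime it is asymptotic to $\pi^2K/\log^2B$ if $\log B=o(\sqrt K)$, and it tends to one if and only if $\log B/\sqrt K\to\infty$. We also obtain the order of the loss without the condition $K=o(N)$, and extend the lower bound to $U$-statistics of i.i.d. data.

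## 1. Introduction

Economic data are often classified by several index sets at once, such as exporters, importers, products and years. The variance of an estimator then has one component for every combination of index sets, and the researcher rarely knows which components matter. The leave-one-out jackknife counts a component that involves $k$ index sets $k$ times. This is the bias of Efron and Stein (1981), and under weak cluster dependence it is of first order.

Chiang, Matsushita and Otsu (2025), hereafter CMO, show that this bias destroys the pivotalness of their multiway empirical likelihood (MEL) statistic. They restore it by leaving out units from several index sets simultaneously. The resulting modified MEL needs nothing but leave-out values of the estimator. CMO work out two-way and three-way arrays, point out that the same idea applies to any fixed number $K$ of index sets, and stress the saving in leave-out estimators relative to conventional jackknife corrections. Three questions remain:

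1. Must one leave out units from all $K$ index sets at once?
2. Can some other resampling scheme manage with far fewer than $N^K$ refits?
3. How large may $K$ be relative to $N$?

This paper answers these questions for the mean of a balanced $K$-way random effect array with bounded kurtosis. We measure an honest confidence set by its *inflation*, the worst-case squared ratio of its expected length to the length of the normal interval with known variance.

For the first question, the smallest inflation with refits that involve at most $r$ index sets converges, as $N\to\infty$, to a constant $R(K,r)$ between $K/r^2$ and $1+K/r^2$. It equals $K$ for $r=1$ and exceeds one for every $r<K$. Thus no use of the inputs of the unmodified MEL improves on its worst-case factor, and the full depth of the modified MEL is necessary.

The second question is the main subject of the paper. We allow $B$ refits with arbitrary weights, chosen adaptively. This covers jackknives of all orders, subsampling, and pigeonhole and product-weight bootstraps. As $N,B\to\infty$ with $K=o(N)$, the smallest inflation is
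$$\{1+o(1)\}\,R\big(K,\lceil \pi^{-1}\log B\rceil\big).$$
Consequently, for fixed $K$, any number of refits tending to infinity can replace the $N^K$ refits of CMO. For growing $K$, bounded inflation requires $\exp(c\sqrt K)$ refits, and polynomially many in $K$ reduce the Efron–Stein factor only from $K$ to order $K/\log^2K$.

For the third question, the smallest inflation is of order $1+\sqrt{K/N}+K/\log^2B$ for all large $N$ and $B$. Even a procedure with unrestricted access to the data needs $K=o(N)$ to match the interval with known variance.

This paper is related to several literatures. McCullagh (2000) showed that natural resampling schemes cannot reproduce the variance of the mean of an exchangeable array, and Owen and Eckles (2012) computed the overcounting of the product-weight bootstrap for arrays of any order. Menzel (2021) proved an impossibility result caused by non-Gaussian limits, and Hounyo, Lin, Song and Wang (2026) and LeMinh (2026) study uniform inference under degeneracy. Our lower bounds have a different source, since they hold for exactly Gaussian arrays. Lam (2022) and He and Lam (2024) study inference with few refits when the usual first-order resampling approximations apply, so that there is no first-order Efron–Stein bias. Houdré (1997) iterates the jackknife variance correction, and Jiao and Han (2020) use approximation theory to analyse bias correction of point estimators.

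The constant $R(K,r)$, its linear programming dual and its Chebyshev bound come from Linial and Nisan (1990); see also Kahn, Linial and Samorodnitsky (1996). Our first theorem transfers their problem to confidence sets. The size of the coefficients in such approximations has been studied in complexity theory (Bogdanov and Williamson, 2017; Huang and Viola, 2022), and the combination of duality with bounded analytic functions is familiar from population recovery (Polyanskiy, Suresh and Wu, 2017). To our knowledge, the lower bound for adaptive refits, the exchange rate $(\log B)/\pi$ and the matching intervals are new.

Section 2 treats the depth and the number of refits. Section 3 considers large $K/N$ and $U$-statistics. Proofs are collected in the Appendix.

## 2. Benchmark case: Refitting a $K$-way mean

### 2.1. Depth of the leave-out correction

Let $[K]=\{1,\ldots,K\}$. For $i\in[N]^K$ and $S\subset[K]$, write $i_S=(i_k)_{k\in S}$. Fix $\alpha\in(0,1)$ and $\kappa\ge3$.

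**Assumption 1.** *(i) $K\ge2$, $N\geq 2$ is even, and*
$$X_i=\theta+\sum_{\emptyset\ne S\subset[K]}\sigma_S\,\xi^S_{i_S},\qquad i\in[N]^K,$$
*where $\theta\in\mathbb R$, and the constants $\sigma_S\ge0$ are not all zero. (ii) The variables $\xi^S_{i_S}$ are independent, identically distributed for each $S$, and have mean zero, variance one and fourth moment at most $\kappa$.*

Let $\mathcal P$ be the set of these distributions. The sample mean $\hat\theta$ has variance
$$\sigma^2=\sum_{S\neq\emptyset}v_S,\qquad v_S=\sigma_S^2/N^{|S|}.$$

A *refit* is a weighted mean $\hat\theta_\omega=N^{-K}\sum_i\omega_iX_i$ with real weights $\omega$. A procedure observes $\hat\theta$ and requests refits one after another. Each request may depend on $\hat\theta$, on earlier answers and on auxiliary randomness. The procedure then reports a measurable set $C\subset\mathbb R$, whose Lebesgue measure is denoted by $|C|$. It is *honest* if $P(\theta\in C)\ge1-\alpha$ for all $P\in\mathcal P$. Its *inflation* is
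$$\sup_{P\in\mathcal P}\left(\frac{E_P|C|}{2z_{\alpha/2}\,\sigma}\right)^2,\qquad z_{\alpha/2}=\Phi^{-1}(1-\alpha/2).$$

**Remark 1.** Assumption 1 is the $K$-way form of the additively separable example in CMO. Our lower bounds use only its Gaussian members, so they hold for every larger class of exchangeable arrays. Our upper bounds are proved under Assumption 1 only. The restriction to refits describes methods that treat the estimator as a black box, and any such method must in particular work for the mean. We do not claim a bound on the running time of methods that read the array directly.

A procedure has *depth* $r$ if each of its weight arrays depends on at most $r$ of the coordinates $i_1,\ldots,i_K$. The number of refits is unrestricted. The MEL of CMO has depth one, and their modified MEL has depth $K$. Let $\rho_{\rm dep}(K,N,r)$ be the infimum of the inflation over honest procedures of depth $r$. Define
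$$R(K,r)=\min\Big\{\max_{k\in[K]}p(k):\ \deg p\le r,\ p(0)=0,\ p(k)\ge1\text{ for all }k\in[K]\Big\},\tag{2.1}$$
where $p$ ranges over real polynomials. One may read $p(k)$ as the number of times that a variance estimator counts the components with $|S|=k$.

**Theorem 1.** *Under Assumption 1, for every $r\geq1$ it holds that $\rho_{\rm dep}(K,N,r)\ge R(K,r)$. For fixed $K$ and $r$, $\rho_{\rm dep}(K,N,r)\to R(K,r)$ as $N\to\infty$. Moreover,*
$$\frac K{r^2}\le R(K,r)\le1+\frac K{r^2},\qquad R(K,1)=K,\qquad R(K,K-1)=\frac1{1-2^{1-K}},\tag{2.2}$$
*and $R(K,r)=1$ if and only if $r\ge K$.*

**Remark 2.** For two-way data, the factor two that CMO find for the unmodified MEL cannot be reduced by any other function of the leave-one-row-out and leave-one-column-out estimators. For three-way data, depths one and two cost factors of $3$ and $4/3$. The connection with Linial and Nisan (1990) is as follows. Regard $(v_S)$ as a measure on subsets of $[K]$. Then $\sigma^2$ is the measure of the union of the events $\{S\ni k\}$, and depth $r$ reveals the measures of their $r$-fold intersections. The variance formula of Cameron, Gelbach and Miller (2011) corresponds to full inclusion–exclusion.

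### 2.2. Number of refits

We now drop the restriction on depth and count refits instead. Let $\rho_{\rm ref}(K,N,B)$ be the infimum of the inflation over honest procedures with at most $B\geq2$ refits, and put
$$r_B=\lceil\pi^{-1}\log B\rceil .$$

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(i) There is a sequence $\varepsilon_B\to0$, depending only on $\alpha$, such that for all $K$, $N$ and $B$,*
$$\rho_{\rm ref}(K,N,B)\ge(1-\varepsilon_B)R(K,r_B).$$

*(ii) Along any sequence of triples $(K,N,B)$ with $N,B\to\infty$ and $K/N=o(R(K,r_B)^2)$,*
$$\rho_{\rm ref}(K,N,B)=\{1+o(1)\}R(K,r_B).$$
*If in addition $\log B=o(\sqrt K)$, then*
$$\rho_{\rm ref}(K,N,B)=\{\pi^2+o(1)\}\frac K{\log^2B}.$$

**Remark 3.** Since $R\geq1$, the growth condition in (ii) holds whenever $K=o(N)$. Part (i) does not follow from Theorem 1, because a single refit can already have depth $K$. Its proof constructs two Gaussian arrays in which *every* contrast has the same variance up to a factor $1+o(B^{-1/2})$, while the variances of the two sample means differ by the stated factor. The constant $\pi$ enters through the conformal map $\tanh$ from the strip $|\mathrm{Im}\,u|<\pi/4$ to the unit disc.

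### 2.3. Intervals that attain the bound

For a nonempty $T\subset[K]$, a *checkerboard on $T$* is the random array $e_i=\prod_{k\in T}\epsilon_k(i_k)$, where the $\epsilon_k$ are independent and uniform over sign vectors of length $N$ that sum to zero. The weights $1+e$ select half of the cells, in the spirit of the half-samples of McCarthy (1969). Let $T_j$ denote the set of distinct values in $j$ independent uniform draws from $[K]$.

Take a polynomial $q(x)=\sum_{j=1}^dc_jx^j$ and put $A=\sum_j|c_j|$. Independently for $b=1,\ldots,B$, proceed as follows.

1. Draw $J_b$ with $\Pr(J_b=j)=|c_j|/A$.
2. Given $J_b=j$, draw $K$ independent checkerboards, each on its own copy of $T_j$. Let $\bar e$ be their average.
3. Refit with the nonnegative weights $\omega=1+\bar e$, and set $y_b=\sqrt K(\hat\theta_\omega-\hat\theta)$.

For a small $\delta>0$, the variance estimator and the interval are
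$$\hat V=\frac AB\sum_{b=1}^B\mathrm{sign}(c_{J_b})\,y_b^2,\qquad C=\Big[\hat\theta\pm(1+\delta)z_{\alpha/2}\sqrt{\hat V\vee0}\Big].\tag{2.3}$$
This estimator has mean $\sum_Sv_S\,q(|S|/K)$. Hence $q$ should be at least one on $\{1/K,\ldots,1\}$, with a small maximum and a small coefficient sum $A$. Lemma 5 in the Appendix gives an explicit choice, which is optimal when $\log B/\sqrt K$ tends to zero or infinity. The intermediate case is treated in the proof of Theorem 2.

**Remark 4.** One may use a single checkerboard in the second step and omit the factor $\sqrt K$ in the third. Each refit is then an ordinary estimate on half of the cells. The bound (A.6) on the simulation error grows by at most a factor $K$. The proof therefore shows that half-samples also attain Theorem 2(ii) when $\log K=o(\log B)$.

## 3. Generalizations

### 3.1. Many index sets relative to their size

When $K/N$ does not vanish, the data themselves limit what can be learned about $\sigma^2$.

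**Theorem 3.** *Suppose that Assumption 1 holds.*

*(i) There are positive constants $c$, $c'$ and $n_0$, depending only on $\alpha$ and $\kappa$, such that for all $K$ and all $N,B\ge n_0$,*
$$c\left(1+\sqrt{\frac KN}+\frac K{\log^2B}\right)\le\rho_{\rm ref}(K,N,B)\le c'\left(1+\sqrt{\frac KN}+\frac K{\log^2B}\right).$$

*(ii) Along any sequence with $N,B\to\infty$, $\rho_{\rm ref}(K,N,B)\to1$ if and only if $K/N\to0$ and $K/\log^2B\to0$.*

With $B\ge N^K$ refits a procedure can read the whole array. Thus the term $\sqrt{K/N}$ and the necessity of $K=o(N)$ apply to all confidence sets. The argument for this term parallels that of Li (1989) for honest confidence balls.

### 3.2. $U$-statistics

The number $K$ need not count index sets in the data. It can also be the order of a nonlinear estimator, such as the subsample size of a subsample-aggregated estimator, and then large values are common.

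Let $Z_1,\ldots,Z_n$ be i.i.d. with a finitely supported law on the integers. Let $\hat\theta$ be the $U$-statistic with a symmetric kernel $h$ of order $K$, and let $\theta=E[\hat\theta]$. Denote by $\mathcal U_n$ the set of laws and kernels for which $\hat\theta$ has positive variance and, after standardization, is within Kolmogorov distance $1/n$ of $N(0,1)$.

A procedure does not know $h$. It observes the data, $\hat\theta$, and $B$ adaptively chosen weighted sums of the kernel values $h(Z_I)$ over the $K$-subsets $I$ of $[n]$. These sums include the value of $\hat\theta$ on any subsample of size at least $K$. Honesty and inflation are defined as before, with $\mathcal U_n$ in place of $\mathcal P$.

**Theorem 4.** *There is a sequence $\varepsilon_B\to0$, depending only on $\alpha$, with the following property. Fix $K,B\geq2$, and let $\rho_n$ be the inflation of a confidence interval that uses $B$ such refits and is honest over $\mathcal U_n$. Then*
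$$\liminf_{n\to\infty}\rho_n\ge(1-\varepsilon_B)R(K,r_B)\ge(1-\varepsilon_B)K/r_B^2 .$$

Thus the obstruction is present for i.i.d. data, even when the estimator is known to be almost exactly normal. We prove only the lower bound in this setting.

## Appendix A. Mathematical appendix

### A.1. Proof of Theorem 1

We begin with notation that is used throughout. Put $\langle a,b\rangle=N^{-K}\sum_ia_ib_i$, and call $a$ a contrast if $\langle a,1\rangle=0$. For nonempty $T\subset[K]$, let $H_T$ be the space of arrays that depend only on $i_T$ and sum to zero in each coordinate of $T$. These spaces have dimensions $(N-1)^{|T|}$ and decompose the contrasts orthogonally.

The constants and the spaces $H_T$ are eigenspaces of the covariance operator of $X$. For $a\in H_T$ with $\langle a,a\rangle=1$,
$$Var\langle a,X\rangle=\lambda_T:=\sum_{S\supset T}v_S.$$
Let $M_T$ be the squared norm of the projection of $X$ on $H_T$, divided by $(N-1)^{|T|}$. Then $E[M_T]=\lambda_T$, and for any constants $\beta_T$,
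$$Var\Big(\sum_T\beta_TM_T\Big)\le\kappa\sum_T\frac{\beta_T^2\lambda_T^2}{(N-1)^{|T|}}.\tag{A.1}$$
Indeed, for Gaussian shocks there is equality with $2$ in place of $\kappa$, and Assumption 1(ii) increases the variance of a quadratic form by at most the factor $(\kappa-1)/2$. Also $E\langle a,X\rangle^4\le\kappa(Var\langle a,X\rangle)^2$ for every contrast $a$.

For $w\in[0,\infty)^K$, the *Gaussian model $w$* has normal shocks and $v_S=w_{|S|}/\binom K{|S|}$. Writing $(k)_j$ for the falling factorial, it satisfies
$$\sigma^2=\sum_kw_k,\qquad\lambda_T=m_{|T|}(w),\qquad m_j(w):=\sum_kw_k\frac{(k)_j}{(K)_j}.$$

Consider two Gaussian models $s=0,1$ in which $\hat\theta$ has variance $\sigma_s^2>0$ and is independent of the contrasts. For $D>\sigma_0\vee\sigma_1$, let $Q_s$ be the joint law obtained by drawing $\theta\sim N(0,D^2-\sigma_s^2)$ and then using model $s$. Under both laws $\hat\theta\sim N(0,D^2)$. Put $\psi(x)=2\Phi(x/2)-1$.

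**Lemma 1.** *Suppose that, for every such $D$, the laws of the observations of an honest procedure under $Q_0$ and $Q_1$ are within total variation distance $\Delta<1-\alpha$. Then its inflation is at least*
$$\frac{\sigma_1^2}{\sigma_0^2}\left(\frac{z_{(\alpha+\Delta)/2}}{z_{\alpha/2}}\right)^2.$$

*Proof.* Under $Q_s$, the law of $\theta$ given the array and the auxiliary randomness is normal with variance $\tilde\sigma_s^2=\sigma_s^2(1-\sigma_s^2/D^2)$. Among sets of a given Lebesgue measure, a centred interval has the largest normal probability. Hence
$$Q_s(\theta\in C)\le E_{Q_s}\psi(|C|/\tilde\sigma_s).\tag{A.2}$$
The function $\psi$ is increasing and concave on $[0,\infty)$, with values in $[0,1]$. If the inflation is $\rho$, it follows that
$$1-\alpha\le E_{Q_0}\psi(|C|/\tilde\sigma_1)+\Delta\le\psi\big(2z_{\alpha/2}\sqrt\rho\,\sigma_0/\tilde\sigma_1\big)+\Delta.\tag{A.3}$$
Let $D\to\infty$. $\square$

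**Lemma 2.** *For each $\delta\in(0,1)$ there is $\zeta=\zeta(\alpha,\kappa,\delta)>0$ with the following property. Suppose that $1/N\le\zeta$, and that for each $P\in\mathcal P$ an estimator $\hat V$ satisfies $E(\hat V/V-1)^2\le\zeta$ for some $V\in[\sigma^2,\rho\sigma^2]$. Then the interval in (2.3), formed with this estimator, is honest and has inflation at most $(1+\delta)^3\rho$.*

*Proof.* The error $\hat\theta-\theta$ is a sum of independent terms, each with variance at most $\sigma^2/N$. By the Berry–Esseen and Chebyshev inequalities, the probability of non-coverage is at most
$$\Pr\{|\hat\theta-\theta|>\sqrt{1+\delta}\,z_{\alpha/2}\sigma\}+\Pr\{\hat V<V/(1+\delta)\}\le2\Phi(-\sqrt{1+\delta}\,z_{\alpha/2})+2\kappa^{3/4}\sqrt\zeta+4\zeta/\delta^2 .$$
This is at most $\alpha$ for small $\zeta$. Also $\{E\sqrt{\hat V\vee0}\}^2\le E|\hat V|\le(1+\sqrt\zeta)V$, so it suffices to require $\zeta\le\delta^2$ as well. $\square$

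*Proof of Theorem 1.*

**Step 1.** We prove the lower bound. We may assume $r\le K$, since $R(K,r)=1$ for $r\ge K$ by interpolation and depth $K$ is unrestricted. The polynomials $(k)_j/(K)_j$, $1\le j\le r$, span those of degree at most $r$ that vanish at zero. By linear programming duality applied to (2.1), there are $w^0,w^1\ge0$ with
$$\sum_kw_k^0=1,\qquad\sum_kw^1_k=R(K,r),\qquad m_j(w^0)=m_j(w^1)\quad(1\le j\le r).$$
A procedure of depth $r$ depends on the array only through $\hat\theta$ and the projections on $H_T$ with $|T|\le r$. These have the same law under $Q_0$ and $Q_1$. Lemma 1 applies with $\Delta=0$.

**Step 2.** We prove the upper bound. Write a minimizer in (2.1) as $p(k)=\sum_{j=1}^r\beta_j\binom kj$, and let $\hat V=\sum_{1\le|T|\le r}\beta_{|T|}M_T$. This estimator can be computed at depth $r$. Its mean is $\sum_Sv_Sp(|S|)\in[\sigma^2,R(K,r)\sigma^2]$. By (A.1) and $\lambda_T\le\sigma^2$, its variance is $O(\sigma^4/N)$ uniformly over $\mathcal P$. Apply Lemma 2 and let $\delta\to0$.

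**Step 3.** For completeness we verify (2.2). If $p$ is a minimizer, then $q(x)=E[p(\mathrm{Bin}(K,x))]$ has degree at most $r$, takes values in $[0,R(K,r)]$ on $[0,1]$, and has $q'(0)=Kp(1)\ge K$. Markov's inequality states that $\max_{[0,1]}|f'|\le2d^2\max_{[0,1]}|f|$ for polynomials $f$ of degree $d$. Applied to $q-R(K,r)/2$, it gives $K\le r^2R(K,r)$.

Next let $\mathsf T_r$ be the Chebyshev polynomial, and put $a=\mathsf T_r(\frac{K+1}{K-1})=\cosh(2r\,\mathrm{artanh}\,K^{-1/2})$. The polynomial $\{a-\mathsf T_r(\frac{K+1-2k}{K-1})\}/(a-1)$ is feasible. Hence
$$R(K,r)\le\frac{a+1}{a-1}\le\coth^2(r/\sqrt K)\le1+K/r^2.$$

The value $R(K,1)=K$ is immediate. Values $p(0),\ldots,p(K)$ come from a polynomial of degree below $K$ if and only if $\sum_k(-1)^k\binom Kkp(k)=0$. This forces $2^{K-1}\le(2^{K-1}-1)\max_kp(k)$, with equality when $p$ equals one at odd $k$ and is constant at even $k\ge2$. The last assertion follows because $R(K,r)$ is nonincreasing in $r$. $\square$

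### A.2. Proof of Theorem 2

We use four lemmas. The first shows that adaptivity does not help to detect a small relative change in covariance.

**Lemma 3.** *Suppose that the covariance operators $\Sigma_0,\Sigma_1$ of the contrasts in two Gaussian models satisfy $\Sigma_0>0$ and $(1-\eta)\Sigma_0\le\Sigma_1\le(1+\eta)\Sigma_0$, where $\eta\le1/2$. Then the laws of the observations of any procedure with $B$ refits satisfy $KL(Q_0\|Q_1)\le B\eta^2$. Their total variation distance is at most $\eta\sqrt B$.*

*Proof.* Condition on $\hat\theta$ and the auxiliary randomness. These have the same law under $Q_0$ and $Q_1$ and are independent of the contrasts. After a linear change of variables, the contrasts form a vector $x$ with law $N(0,I)$ or $N(0,I+G)$, where $\|G\|\le\eta$.

By Gram–Schmidt we may assume that the procedure observes $y_b=u_b'x$, where the $u_b$ are orthonormal and $u_b$ is a function of $y_1,\ldots,y_{b-1}$. A redundant request is replaced by a new direction, and $B$ is reduced to the dimension if necessary.

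Let $G_y$ be the matrix with entries $u_a'Gu_b$, so that $\|G_y\|\le\eta$. Multiplying the successive conditional densities shows that the density of $y$ is standard normal under $Q_0$. Under $Q_1$ it is the $N(0,I+G_y)$ density evaluated at $y$. Therefore
$$2KL(Q_0\|Q_1)=E_{Q_0}\big[\log\det(I+G_y)-y'G_yy+y'G_y^2(I+G_y)^{-1}y\big].$$
Under $Q_0$,
$$y'G_yy-\mathrm{tr}\,G_y=\sum_b\Big\{(y_b^2-1)u_b'Gu_b+2y_b\sum_{a<b}y_au_a'Gu_b\Big\}$$
is a sum of martingale differences. Since $\log\det(I+G_y)\le\mathrm{tr}\,G_y$, we obtain $2KL\le B\eta^2/(1-\eta)\le2B\eta^2$. Pinsker's inequality gives the second claim. $\square$

**Lemma 4.** *For each $L\ge1$ and $\delta\in(0,1)$ there is $\zeta_0=\zeta_0(\alpha,\kappa,L,\delta)>0$ with the following property. Let $1\le\rho\le LK$, and let $q(x)=\sum_{j=1}^dc_jx^j$ satisfy*
$$1\vee\frac{k\wedge\rho}L\le q(k/K)\le\rho\quad(k\in[K]),\qquad\max_{[0,1]}|q|\le L\rho,\qquad d^2\le\frac{LK}\rho.\tag{A.4}$$
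*With $A=\sum_j|c_j|$, suppose that*
$$\frac1N+\frac K{N\rho^2}+\frac{A^2}{\rho^2B}\le\zeta_0.\tag{A.5}$$
*Then the procedure of Section 2.3 is honest and has inflation at most $(1+\delta)^3\rho$.*

*Proof.* The second moment operator of a checkerboard $e$ on $T$ is a multiple of the identity on $H_T$, and $\langle e,e\rangle=1$. Thus $E[\langle e,X\rangle^2|X]=M_T$. Checkerboards are symmetrically distributed, so
$$V^*:=E[\hat V|X]=\sum_T\beta_TM_T,\qquad\beta_T=\sum_jc_j\Pr(T_j=T).$$
Since $\Pr(T_j\subset S)=(|S|/K)^j$, we have $\sum_{T\subset S}\beta_T=q(|S|/K)$. Consequently
$$V:=E[\hat V]=\sum_Sv_Sq(|S|/K)\in[\sigma^2,\rho\sigma^2],\qquad U:=\sum_Sv_S(|S|\wedge\rho)\le LV.$$

We first bound the variance of $V^*$. By Möbius inversion, for $|T|=j$ the number $\beta_T$ is the $j$-th forward difference of $q$ at zero with step $1/K$. Applying Markov's inequality $j$ times gives
$$|\beta_T|\le L\rho(2d^2/K)^j\le L\rho(2L/\rho)^j.$$
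Moreover, since $\sqrt k\le(k\wedge\rho)\max(1,\sqrt K/\rho)$ for $k\in[K]$,
$$\sum_{|T|=j}\lambda_T^2=\sum_{S,S'}v_Sv_{S'}\binom{|S\cap S'|}j\le K^{j-1}\Big(\sum_Sv_S|S|^{1/2}\Big)^2\le K^{j-1}\Big(1+\frac K{\rho^2}\Big)U^2 .$$
By (A.1),
$$Var(V^*)\le\frac{4\kappa L^6}{N-1}\Big(1+\frac K{\rho^2}\Big)V^2\sum_{j\ge1}\left\{\frac{4L^2K}{\rho^2(N-1)}\right\}^{j-1}.$$
For small $\zeta_0$, this is at most $\zeta_0V^2$ times a constant depending only on $\kappa$ and $L$.

We next bound the simulation error. Put $\mu=\sum_Sv_S|S|/K$, so that $E[\lambda_{T_j}]\le\mu$ and $\lambda_T\le\sigma^2\le K\mu$. Let $e$ be a checkerboard on $T_j$. Then $E\langle e,X\rangle^4\le\kappa K\mu^2$. By Minkowski's inequality, $E[\langle e,X\rangle^2|X]$ has second moment at most $\kappa\mu^2$.

Given $X$ and $J_b=j$, the variable $y_b$ is $K^{-1/2}$ times a sum of $K$ independent symmetric copies of $\langle e,X\rangle$. Hence $E[y_b^4]\le\kappa\mu^2+3\kappa\mu^2$. Since $\rho\mu\le LU$,
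$$E(\hat V-V^*)^2\le\frac{4\kappa A^2\mu^2}B\le4\kappa L^4\frac{A^2}{\rho^2B}V^2.\tag{A.6}$$
The conclusion follows from Lemma 2. $\square$

**Lemma 5.** *Let $\delta\in(0,1/2]$, $t\ge1$ and $1\le\tau\le t\sqrt K$. There are $L=L(\delta,t)$, a number $\rho\in[1,LK]$ and a polynomial $q$ satisfying (A.4), such that*
$$\frac K{\tau^2}\le\rho\le(1+3\delta)\left\{1+\frac{4K}{(1-\delta)\tau^2}\right\},\qquad\frac A\rho\le\frac4\delta e^{\pi\tau/4}.$$

*Proof.* Let $u_1=\mathrm{artanh}\sqrt{(1-\delta)/K}$, $\rho_0=\coth^2(\tau u_1/2)$ and $\rho=(1+3\delta)\rho_0$. The bounds on $\rho$ follow from $x^{-2}\le\coth^2x\le1+x^{-2}$ and $\sqrt{(1-\delta)/K}\le u_1\le2/\sqrt K$. They also give $\rho_0\le9K$. Define the even entire function
$$f(u)=\frac{\cosh(\tau u_1)-\cos\big(\tau\sqrt{u^2-u_1^2}\big)}{\cosh(\tau u_1)-1}+\delta\rho_0\left(1-\frac{\sin\tau u}{\tau u}\right).$$
Its first term is built from the classical limit of Chebyshev polynomials (Taylor, 1955). That term lies in $[0,\rho_0]$ for real $u$, and is at least one for $u\ge u_1$.

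We have $1-\sin x/x\ge(x^2\wedge1)/7$ and $\rho_0\tau^2u_1^2\ge4$. Therefore
$$0\le f\le(1+2\delta)\rho_0\ \text{ on }\mathbb R,\qquad f(u)\ge1+\frac\delta7(k\wedge\rho_0)\ \text{ for }u\ge u_1\sqrt k,\ k\geq1.$$
Using $|\mathrm{Im}\sqrt{u^2-u_1^2}|\le|\mathrm{Im}\,u|+u_1$, we also get $|f|\le4\rho_0e^{\pi\tau/4}$ on the strip $|\mathrm{Im}\,u|\le\pi/4$.

The odd function $\mathrm{artanh}$ maps the unit disc into this strip. Hence
$$f\big(\mathrm{artanh}\sqrt{(1-\delta)x}\big)=\sum_{j\ge1}c_jx^j$$
is analytic for $|x|<1/(1-\delta)$, and Cauchy's estimate gives $|c_j|\le4\rho_0e^{\pi\tau/4}(1-\delta)^j$. This proves the bound on $A$.

Let $q$ be the series truncated at degree $d$. We can take $d\le C_\delta\tau$ so that the remainder is at most $\delta\rho_0x/126$ in absolute value on $[0,1]$. At $x=k/K$ the remainder is then at most $\delta(k\wedge\rho_0)/14$. By convexity, $\mathrm{artanh}\sqrt{(1-\delta)k/K}\ge u_1\sqrt k$. Thus $q(k/K)\ge1+\delta(k\wedge\rho_0)/14$, and $|q|\le\rho$ on $[0,1]$. Finally, $d^2\rho/K\le3C_\delta^2(t^2+8)$. This proves (A.4). $\square$

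The last lemma describes the range $r\asymp\sqrt K$. We use two known facts.

**(F1)** An entire function $g$ of exponential type at most $t$, with $|g|\le M$ on $\mathbb R$, satisfies $|g(u)|\le Me^{t|\mathrm{Im}\,u|}$ on $\mathbb C$ and $|g'|\le tM$ on $\mathbb R$ (Boas, 1954).

**(F2)** For each $L$ there is $C_L$ such that, for all large $m$, a polynomial of degree at most $L\sqrt m$ that is bounded in absolute value by one at $0,1,\ldots,m$ is bounded by $C_L$ on $[0,m]$ (Coppersmith and Rivlin, 1992).

Let $\mathcal G_t$ be the set of even entire functions of exponential type at most $t$ that are real and bounded on $\mathbb R$, with $g(0)=0$ and $g(\sqrt k)\ge1$ for all integers $k\ge1$. Put
$$\bar g=\sup_{k\ge1}g(\sqrt k),\qquad\Lambda(t)=\inf_{g\in\mathcal G_t}\bar g.$$
The function $\{\cosh t-\cos(t\sqrt{u^2-1})\}/(\cosh t-1)$ shows that $\Lambda(t)<\infty$ for $t>0$.

**Lemma 6.**

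*(a) Consider a sequence of arrays of points $u_k\ge\sqrt k/2$ such that $u_k\to\sqrt k$ for each fixed $k$. Then $1-o(1)\le g(u_k)\le\bar g+o(1)$, uniformly in $k$ and in $g\in\mathcal G_t$ with $t$ and $\bar g$ bounded.*

*(b) $\Lambda$ is continuous and strictly greater than one on $(0,\infty)$.*

*(c) If $K\to\infty$ and $2r/\sqrt K\to t\in(0,\infty)$, then $R(K,r)\to\Lambda(t)$.*

*Proof.* We first claim that even entire functions of type at most $t$ that are bounded on $\mathbb R$ satisfy
$$\sup_{\mathbb R}|g|\le C_t\sup_{k\ge1}|g(\sqrt k)|.\tag{A.7}$$
Otherwise there is a sequence with $\sup_{\mathbb R}|g_n|=1$ and $\sup_k|g_n(\sqrt k)|\to0$. The gaps between the points $\sqrt k$ tend to zero, so (F1) gives $|g_n|\le1/2$ outside a fixed interval for large $n$. By (F1) and Montel's theorem, a subsequence converges to a nonzero function of exponential type that vanishes at every $\sqrt k$. It has at least $\lfloor s^2\rfloor$ zeros in the disc of radius $s$, whereas Jensen's formula allows only $O(s)$. This proves (A.7).

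(a) By (A.7) and (F1), the functions considered are uniformly Lipschitz on $\mathbb R$. Each fixed $u_k$ approaches $\sqrt k$. For large $k$, the point $u_k$ is large and hence close to the square root of some positive integer.

(b) Applying (A.7) to $g-1$ gives $\Lambda(t)\ge1+1/C_t$. Clearly $\Lambda$ is nonincreasing. Let $t_n'\le t_n$ both tend to $t$, and let $g_n\in\mathcal G_{t_n}$ be nearly optimal. By (a), the function $g_n(ut_n'/t_n)$ divided by a factor $1-o(1)$ belongs to $\mathcal G_{t_n'}$. Thus $\Lambda(t_n')\le\Lambda(t_n)+o(1)$, which proves continuity.

(c) Let $p$ be a minimizer in (2.1). By (2.2) and (F2), the functions $u\mapsto p(K\sin^2(u/\sqrt K))$ are uniformly bounded on $\mathbb R$. They have type at most $2r/\sqrt K$, and take the value $p(k)$ at $u_k=\sqrt K\arcsin\sqrt{k/K}$. By (F1) and Montel's theorem, every subsequence has a locally uniform limit point, which lies in $\mathcal G_t$. Hence $\liminf R(K,r)\ge\Lambda(t)$.

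Conversely, take $g\in\mathcal G_{t'}$ with $t'<t$, and $\epsilon>0$ with $t'+2\epsilon<t$. Define
$$\phi(u)=\{g(u)-1\}\Big(\frac{\sin\epsilon u}{\epsilon u}\Big)^2,\qquad\phi_K(u)=\sum_{m\in\mathbb Z}\phi(u+\pi m\sqrt K).$$
By the Paley–Wiener theorem, the Fourier transform of $\phi$ vanishes outside $[-t'-2\epsilon,t'+2\epsilon]$. So for large $K$, the even periodic function $\phi_K$ is a polynomial of degree at most $r$ in $\cos(2u/\sqrt K)$.

Define $p$ by $p(K\sin^2(u/\sqrt K))=\phi_K(u)-\phi_K(0)$. Then $p(0)=0$. Since $\phi(0)=-1$ and $\phi(u)=O(u^{-2})$, we have $p(k)=1+\phi(u_k)+O(1/K)$ uniformly in $k\in[K]$. Here $1+\phi(u_k)$ is a convex combination of $1$ and $g(u_k)$. Part (a) now gives $\limsup R(K,r)\le\bar g$. Minimize over $g$, let $t'\uparrow t$, and use (b). $\square$

*Proof of Theorem 2.* Write $r=r_B$. The proof has five steps.

**Step 1.** We reduce the lower bound to an extremal problem. Let $W=\sqrt B\log B$ and
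$$R_W=\min\Big\{\max_{k\in[K]}p(k)+\frac1W\sum_{j=1}^K|c_j|:\ p(x)=\sum_{j=1}^Kc_j\frac{(x)_j}{(K)_j},\ p(k)\ge1\text{ for all }k\in[K]\Big\}.$$
By linear programming duality there are $w^0,w^1\ge0$ with
$$\sum_kw^0_k=1,\qquad\sum_kw_k^1=R_W,\qquad|m_j(w^1)-m_j(w^0)|\le1/W\quad(1\le j\le K).$$
Add $\gamma=(\log B)^{-1/2}$ to both $w^0_K$ and $w^1_K$. This adds $\gamma$ to every $m_j$. For large $B$, the two Gaussian models therefore satisfy Lemma 3 with $\eta=1/(\gamma W)$, and $\eta\sqrt B=\gamma$. Lemma 1 gives
$$\rho_{\rm ref}(K,N,B)\ge\frac{R_W}{1+\gamma}\left(\frac{z_{(\alpha+\gamma)/2}}{z_{\alpha/2}}\right)^2.$$
For (i), it remains to show that
$$R_W\ge\{1-o(1)\}R(K,r)\tag{A.8}$$
along every sequence of pairs $(K,B)$ with $B\to\infty$. By passing to subsequences, we may assume that $2r/\sqrt K\to t\in[0,\infty]$. If $t=\infty$, then (A.8) follows from $R_W\ge1$ and (2.2). In the next two steps, let $\tau=(4/\pi)\log W=\{2+o(1)\}r$.

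**Step 2.** We prove (A.8) for $t=0$, by a variant of Riesz's interpolation formula. For $j\ge1$, integrate
$$\frac{\tanh^{2j}u}{u^2\sin\tau u}$$
around the rectangle with sides $\mathrm{Im}\,u=\pm\pi/4$ and $\mathrm{Re}\,u=\pm\pi(M+1/2)/\tau$, and let the integer $M$ tend to infinity. On the strip we have $|\tanh u|\le1$, so the vertical sides contribute nothing in the limit. On each horizontal line, $|\sin\tau u|\ge\sinh(\pi\tau/4)$ and $\int|u|^{-2}|du|=4$.

The residue at zero is $\mathbb 1\{j=1\}/\tau$. The residue at each of $\pm\pi m/\tau$ is $(-1)^m\tau x_m^j/(\pi m)^2$, where $x_m=\tanh^2(\pi m/\tau)$. Multiplying the sum of the residues by $4/\tau$ gives, for large $B$ and all $j\ge1$,
$$\left|\frac4{\tau^2}\mathbb 1\{j=1\}+\sum_{m\ge1}(-1)^m\frac8{\pi^2m^2}x_m^j\right|\le\frac{16}{\pi\tau\sinh(\pi\tau/4)}\le\frac1W.\tag{A.9}$$

Let $p$ attain $R_W$. The polynomial $q(x)=\sum_jc_jx^j=E[p(\mathrm{Bin}(K,x))]$ takes values in $[0,\max_kp(k)]$ on $[0,1]$, and $c_1=Kp(1)\ge K$. Multiply the expression in (A.9) by $c_j$ and sum over $j$. The weights $8/(\pi m)^2$ sum to one over odd $m$, and the terms with even $m$ are nonnegative. Hence
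$$\frac{4K}{\tau^2}\le\max_kp(k)+\frac1W\sum_j|c_j|=R_W .$$
Since $4K/\tau^2\sim K/r^2\to\infty$, (2.2) gives (A.8).

**Step 3.** We prove (A.8) for $0<t<\infty$. In this case $K\to\infty$, and we may assume that $R_W$ converges to a finite limit. Let $p$ attain $R_W$, so that $\sum_j|c_j|=O(W)$.

Fix $a\in(0,1)$, put $K'=\lfloor aK\rfloor$, and choose $d=O(\sqrt K)$ with $Wa^d\to0$. Let $p_d$ be the sum of the first $d$ terms of $p$. For integers $0\le k\le K'$ we have $0\le(k)_j/(K)_j\le a^j$, and so $p_d(k)-p(k)\to0$ uniformly. By (F2), $p_d=O(1)$ on $[0,K']$.

For complex $x$ with $|x|\le K'$, for $j\le d$, and for large $K$,
$$|(x)_j/(K)_j|\le\{(K'+d)/(K-d)\}^j\le1.$$
Thus $p_d=O(W)$ on that disc. It follows that
$$g_K(u)=p_d\big(K'\tanh^2(u/\sqrt{K'})\big)$$
is $O(1)$ on $\mathbb R$ and $O(W)$ on the strip $|\mathrm{Im}\,u|\le\pi\sqrt{K'}/4$. The three lines theorem yields
$$|g_K(u)|\le O(1)\exp\big(\tau|\mathrm{Im}\,u|/\sqrt{K'}\big)$$
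on this strip.

By Montel's theorem, a subsequence converges locally uniformly to an even entire function $g$ that is bounded on $\mathbb R$ and has type at most $t/\sqrt a$. Since $g_K$ equals $p_d(k)$ at $\sqrt{K'}\,\mathrm{artanh}\sqrt{k/K'}$, which tends to $\sqrt k$, we have $g\in\mathcal G_{t/\sqrt a}$ and $\bar g\le\lim R_W$. Let $a\uparrow1$ and apply Lemma 6(b) and (c). This proves (A.8), and hence (i).

**Step 4.** We prove the upper bound in (ii) for $t\in\{0,\infty\}$, again arguing along subsequences. Fix $\delta\in(0,1/2]$.

If $t=0$, apply Lemma 5 with $\tau=(2/\pi)(1-\delta)\log B$, which eventually lies in $[1,\sqrt K]$. Then $A^2/(\rho^2B)=O(B^{-\delta})$. Also $\rho$ has the order of $R(K,r)$, so $K/(N\rho^2)\to0$. Lemma 4 gives
$$\rho_{\rm ref}(K,N,B)\le(1+\delta)^3(1+3\delta)\left\{1+\frac{\pi^2K}{(1-\delta)^3\log^2B}\right\}.$$
By (2.2), $R(K,r)\sim\pi^2K/\log^2B\to\infty$. Letting $\delta\to0$ proves both displays in (ii) for this case.

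If $t=\infty$, then $R(K,r)\to1$ and hence $K/N\to0$. Apply Lemma 5 with $\tau=t'\sqrt K$ for a fixed $t'\ge1$. Condition (A.5) eventually holds, so $\limsup\rho_{\rm ref}\le(1+\delta)^3(1+3\delta)(1+8/t'^2)$. Let $t'\to\infty$ and $\delta\to0$.

**Step 5.** We prove the upper bound for $0<t<\infty$. Here $R(K,r)$ is bounded, so $K/N\to0$. Take $t'<t$, $g\in\mathcal G_{t'}$ and $a\in(0,1)$ with $t'/\sqrt a<t$. Expand
$$g\big(\sqrt{K/a}\;\mathrm{artanh}\sqrt{ax}\big)=\sum_{j\ge1}c_jx^j,\qquad|x|<1/a.$$
By (F1) and Cauchy's estimate, $|c_j|\le O(1)\,a^j\exp(\pi t'\sqrt{K/a}/4)$. Since $\log B=\{\pi t/2+o(1)\}\sqrt K$, we obtain $(\sum_j|c_j|)^2/B\to0$.

The series is uniformly bounded on $[0,1]$. By Lemma 6(a), its values at the points $k/K$, $k\in[K]$, lie in $[1-o(1),\bar g+o(1)]$. Truncation at a suitable degree $d=O(\sqrt K)$ changes it by $o(1)$ on $[0,1]$. After division by a factor $1-o(1)$, the truncated series satisfies (A.4) and (A.5) with $\rho=\bar g+\delta$ and a fixed $L$.

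Lemma 4 gives $\limsup\rho_{\rm ref}\le(1+\delta)^3(\bar g+\delta)$. Let $\delta\to0$, minimize over $g$, and let $t'\uparrow t$. Lemma 6(b) and (c) complete the proof. $\square$

### A.3. Proof of Theorem 3

**Step 1.** We prove the lower bound in (i). Theorem 2(i) and (2.2) give the term $K/\log^2B$.

For the other terms, put $\Delta=(1-\alpha)/2$ and $\eta=\Delta/\sqrt{K(N-1)}$. Let model 0 be Gaussian with $v_{[K]}=1$ and all other components zero. Let model 1 have, in addition, $v_{\{k\}}=\eta$ for every $k$. Then $\sigma_0^2=1$ and $\sigma_1^2\ge1+\Delta\sqrt{K/N}$.

The laws of the contrasts differ only in the $K(N-1)$ coordinates that span the spaces $H_{\{k\}}$, where the variances are $1$ and $1+\eta$. Lemma 3, applied to these coordinates in both directions, shows that the laws of the whole array under $Q_0$ and $Q_1$ have both Kullback–Leibler divergences at most $\Delta^2$. Lemma 1 gives a lower bound of order $1+\sqrt{K/N}$.

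**Step 2.** We prove the upper bound in (i). Apply Lemma 5 with $\delta=1/2$, $t=1$ and
$$\tau=\min\{\sqrt K,\ c_0(KN)^{1/4},\ \pi^{-1}\log B\}.$$
Then $K/(N\rho^2)\le\tau^4/(KN)\le c_0^4$ and $A^2/(\rho^2B)\le64B^{-1/2}$. Choose $c_0$ small and then $n_0$ large, so that $\tau\ge1$ and (A.5) holds. Lemma 4 bounds the inflation by a constant multiple of $1+K/\tau^2$, as required.

**Step 3.** We prove (ii). Sufficiency follows from Theorem 2(ii) and (2.2). If $K/\log^2B\not\to0$, then along a subsequence $2r_B/\sqrt K\to t<\infty$. By (2.2) and Lemma 6, $R(K,r_B)$ stays away from one along it, and so does $\rho_{\rm ref}$ by Theorem 2(i).

Finally, suppose that $K/N$ stays away from zero along a subsequence on which some honest procedures have inflation tending to one. Use the two models of Step 1, with $D$ chosen so that $\sigma_1/D\to0$. Put $Y=|C|/\tilde\sigma_0$ and $y_0=2z_{\alpha/2}$. By (A.2), $E_{Q_0}\psi(Y)\ge\psi(y_0)$, while $E_{Q_0}[Y]\le y_0+o(1)$. Hence
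$$E_{Q_0}\big[\psi(y_0)+\psi'(y_0)(Y-y_0)-\psi(Y)\big]\le o(1).$$
Strict concavity of $\psi$ implies that $Y\to y_0$ in $Q_0$-probability. The divergence of the law of the array under $Q_1$ from its law under $Q_0$ is bounded, so the same convergence holds in $Q_1$-probability. Now (A.2) with $s=1$ gives $1-\alpha\le\psi(y_0/\sigma_1)+o(1)$. This is impossible, because $\sigma_1$ stays above one by a fixed amount. $\square$

### A.4. Proof of Theorem 4

It suffices to consider large $B$.

**Step 1.** We construct Gaussian models indexed by the $K$-subsets $I$ of $[n]$. Take $w^0$ and $w^1$ from Step 1 of the proof of Theorem 2, after the addition of $\gamma$. For $s=0,1$, let
$$Y_I=\theta_0+\sum_{k=1}^Ka_{s,k}\sum_{S\subset I,\ |S|=k}\xi_S,$$
where the $\xi_S$ are independent standard normal. Choose $a_{s,k}$ so that the $k$-th term contributes $w_k^s$ to the variance of the average of the $Y_I$.

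The covariance matrix of the $k$-th term is proportional to the matrix with entries $\binom{|I\cap J|}k$. For $n\ge2K$, these matrices have common eigenspaces indexed by $j=0,\ldots,K$, where $j=0$ corresponds to the constants. The eigenvalues are $\binom{K-j}{k-j}\binom{n-k-j}{K-k}$ for $j\le k$, and zero otherwise (Godsil and Meagher, 2016, Ch. 6).

As $n\to\infty$, the ratio of the $j$-th eigenvalue to the zeroth tends to $(k)_j/(K)_j$. So the variance of a normalized contrast in the $j$-th eigenspace tends to $m_j(w^s)\ge\gamma$. For large $n$, Lemma 3 therefore applies with $\eta=2/(\gamma W)$ and gives total variation distance at most $\Delta=2\gamma$. Fix such an $n$.

**Step 2.** We realize these models by $U$-statistics. Let the $Z_i$ be uniform on $\{1,\ldots,M\}$. Draw a table of independent standard normal variables, indexed by the nonempty multisets of at most $K$ of these integers, and define
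$$h(z_1,\ldots,z_K)=\theta_0+\sum_{k=1}^Ka_{s,k}\sum_{S\subset[K],\ |S|=k}\xi_{z_S}.$$
Let $M\to\infty$. With probability tending to one the $Z_i$ are distinct. Given any distinct values, and averaging over the table, the kernel values have exactly the law of $(Y_I)$. The $Z_i$ then act as auxiliary randomness for the procedure.

Two independent samples use disjoint entries of the table with probability tending to one. Also, the moments of $\hat\theta-\theta_0$, averaged over the table, are bounded in $M$. Computing second moments with two independent samples therefore shows the following. Given the table, the distribution function, mean and variance of $\hat\theta-\theta_0$ converge in probability to those of $N(0,\sigma_s^2)$. Hence, outside a set of tables of vanishing probability, the law and the kernel belong to $\mathcal U_n$ for every $\theta_0$, with $\theta=\theta_0+o(1)$ and $Var(\hat\theta)=\sigma_s^2+o(1)$.

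**Step 3.** Enlarge the reported interval by $\epsilon>0$ on each side, and draw $\theta_0$ from the priors used in Lemma 1. Under model 1, the enlarged interval covers $\theta_0$ with probability at least $1-\alpha-o(1)$. Repeat the argument for (A.3), applying Jensen's inequality conditionally on $\theta_0$ and the table. The exceptional tables are negligible because $\psi\le1$. Letting $M\to\infty$ gives
$$1-\alpha-2\gamma\le\psi\big(\{2z_{\alpha/2}\sqrt{\rho_n}\,\sigma_0+2\epsilon\}/\tilde\sigma_1\big).$$
Let $\epsilon\to0$ and $D\to\infty$. Since $\sigma_1^2/\sigma_0^2\ge R_W/(1+\gamma)$, the conclusion follows from (A.8) and (2.2). $\square$

## References

Boas, R. P. (1954): *Entire Functions*, Academic Press.

Bogdanov, A. and C. Williamson (2017): "Approximate bounded indistinguishability," *Proceedings of ICALP 2017*.

Cameron, A. C., J. B. Gelbach, and D. L. Miller (2011): "Robust inference with multiway clustering," *Journal of Business & Economic Statistics*, 29, 238–249.

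Chiang, H. D., Y. Matsushita, and T. Otsu (2025): "Multiway empirical likelihood," *Journal of Econometrics*, 249, 105861; arXiv:2108.04852.

Coppersmith, D. and T. J. Rivlin (1992): "The growth of polynomials bounded at equally spaced points," *SIAM Journal on Mathematical Analysis*, 23, 970–983.

Efron, B. and C. Stein (1981): "The jackknife estimate of variance," *Annals of Statistics*, 9, 586–596.

Godsil, C. and K. Meagher (2016): *Erdős–Ko–Rado Theorems: Algebraic Approaches*, Cambridge University Press.

He, S. and H. Lam (2024): "Statistically optimal uncertainty quantification for expensive black-box models," arXiv preprint.

Houdré, C. (1997): "The iterated jackknife estimate of variance," *Statistics & Probability Letters*, 35, 197–201.

Hounyo, U., J. Lin, X. Song, and H. Wang (2026): "Uniform inference for two-way clustered data," arXiv:2611.16584.

Huang, X. and E. Viola (2022): "Approximate degree, weight, and indistinguishability," *ACM Transactions on Computation Theory*, 14.

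Jiao, J. and Y. Han (2020): "Bias correction with jackknife, bootstrap, and Taylor series," *IEEE Transactions on Information Theory*, 66; arXiv:1709.06183.

Kahn, J., N. Linial, and A. Samorodnitsky (1996): "Inclusion-exclusion: exact and approximate," *Combinatorica*, 16, 465–477.

Lam, H. (2022): "A cheap bootstrap method for fast inference," arXiv preprint.

LeMinh, T. (2026): "Uniform inference for U-statistics of exchangeable arrays under degeneracy," arXiv:2611.11388.

Li, K.-C. (1989): "Honest confidence regions for nonparametric regression," *Annals of Statistics*, 17, 1001–1008.

Linial, N. and N. Nisan (1990): "Approximate inclusion-exclusion," *Combinatorica*, 10, 349–365.

McCarthy, P. J. (1969): "Pseudo-replication: half samples," *Review of the International Statistical Institute*, 37, 239–264.

McCullagh, P. (2000): "Resampling and exchangeable arrays," *Bernoulli*, 6, 285–301.

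Menzel, K. (2021): "Bootstrap with cluster-dependence in two or more dimensions," *Econometrica*, 89, 2143–2188.

Owen, A. B. and D. Eckles (2012): "Bootstrapping data arrays of arbitrary order," *Annals of Applied Statistics*, 6, 895–927.

Polyanskiy, Y., A. T. Suresh, and Y. Wu (2017): "Sample complexity of population recovery," *Proceedings of the Conference on Learning Theory 2017*.

Taylor, T. T. (1955): "Design of line-source antennas for narrow beamwidth and low side lobes," *IRE Transactions on Antennas and Propagation*, 3, 16–28.
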